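\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimizing Spherical Bipartite Models One Species at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider algorithms for the spherical pure $(p,q)$-spin model which may, a bounded number of times, freeze one species and read the entire Hamiltonian in the other, with no limit on computation. For $p,q\ge 3$ we give an explicit formula for the lowest energy that they can approach. At most one exact minimization over one species, followed by gradient steps, is optimal. The optimal value always falls short of the ground state energy, and we determine exactly when it improves on the threshold energy.
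\end{abstract}

\section{Introduction}

A bipartite spin glass becomes a unipartite one when either species is held fixed. This is the reason for the alternating methods used with restricted Boltzmann machines and in low-rank tensor approximation. We ask how far the bipartite model can be optimized if these unipartite problems are solved for free.

We work with the spherical pure $(p,q)$-spin model of \cite{AC}. Its Hamiltonian is defined, for $\sigma\in\R^{N_1}$ and $\tau\in\R^{N_2}$ with $|\sigma|^2=N_1$ and $|\tau|^2=N_2$, by
\[
H_N(\sigma,\tau)=\sqrt{\frac{N}{N_1^pN_2^q}}\sum_{i_1,\dots,i_p=1}^{N_1}\ \sum_{j_1,\dots,j_q=1}^{N_2}J_{i_1\dots i_p;j_1\dots j_q}\,\sigma_{i_1}\cdots\sigma_{i_p}\tau_{j_1}\cdots\tau_{j_q}.
\]
Here the couplings are independent standard Gaussian variables, $N_1+N_2=N$, and $N_1/N\to\gamma\in(0,1)$.

McKenna \cite{McK} computed the annealed complexity $\Sigma=\Sigma_{p,q,\gamma}$ of the critical points of $H_N$, which singles out two energies. The first is the threshold $-E_\infty$, above which critical points of bounded index are no longer typical. The second is the leftmost zero $-E_0$ of $\Sigma$. Kivimae \cite{Kiv} proved that $-E_0$ is the ground state energy when $p,q\ge 97$. For the remaining degrees this follows from the formula of Subag \cite{SubTAP}, whose convergence hypothesis was verified by Chen and Mourrat \cite{CM}. Huang and Sellke \cite{HS1,HS2} proved that $-E_\infty$ is the optimal energy for algorithms with $O(1)$-Lipschitz dependence on the couplings.

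A \emph{slice query} either names $\sigma$ and receives the whole function $H_N(\sigma,\cdot)$, or names $\tau$ and receives the whole function $H_N(\cdot,\tau)$. A \emph{$K$-slice algorithm} makes at most $K$ such queries and then outputs a configuration $(\hat\sigma,\hat\tau)$. Each query, and the output, may be any measurable function of the earlier answers and an independent random seed. Thus $K$ steps of exact alternating minimization, or of the block Gibbs sampler with any schedule of temperatures, form a $K$-slice algorithm. A gradient of $H_N$ costs two queries.

To state our result, write $(p_1,p_2)=(p,q)$ and $(\gamma_1,\gamma_2)=(\gamma,1-\gamma)$. For $w>0$ and $s=1,2$, let $X_s=X_s(w)$ be the positive root of
\begin{equation}\label{eq:X}
p_sw^2X_s(1+X_s)=\gamma_s,
\end{equation}
and set
\[
\cE(w)=w(1+pX_1+qX_2),\qquad \beta(w)=w(1+X_1)^{p/2}(1+X_2)^{q/2}.
\]
These two functions are minimized at the same point $w_\infty$ and increase strictly to infinity on $[w_\infty,\infty)$; see (\ref{eq:derivs}). Let $\beta_d=\beta(w_\infty)$. The critical inverse temperature $\beta_c(k)$ of the unipartite $k$-spin model is given by
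\begin{equation}\label{eq:betac}
\beta_c(k)^2=\inf_{0<\rho<1}\frac{\ell(\rho)}{\rho^k},\qquad \ell(\rho)=-\log(1-\rho)-\rho .
\end{equation}
The larger of the critical inverse temperatures of the two kinds of slice is therefore
\[
\beta_{sl}=\max\big(\sqrt{\gamma}\,\beta_c(p),\sqrt{1-\gamma}\,\beta_c(q)\big).
\]
We define $w_*\ge w_\infty$ and $E_*$ by
\[
\beta(w_*)=\max(\beta_d,\beta_{sl}),\qquad E_*=\cE(w_*).
\]

\begin{theorem}\label{thm:main}
Let $p,q\ge3$, $0<\gamma<1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For each fixed $K$ there is $c>0$ such that, for all large $N$, every $K$-slice algorithm satisfies
\[
\P\big(H_N(\hat\sigma,\hat\tau)\le -N(E_*+\epsilon)\big)\le e^{-cN}.
\]
\item[(b)] There are $K$, $c>0$ and a $K$-slice algorithm such that, for all large $N$,
\[
\P\big(H_N(\hat\sigma,\hat\tau)\le -N(E_*-\epsilon)\big)\ge 1-e^{-cN}.
\]
This algorithm uses the global minimizer of at most one slice, and otherwise uses only gradients of $H_N$.
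\end{enumerate}
\end{theorem}

Comparing $E_*$ with the two energies above gives the following.

\begin{corollary}\label{cor:main}
For $p,q\ge3$ and $0<\gamma<1$ we have $E_\infty\le E_*<E_0$, and $E_*>E_\infty$ if and only if $\beta_{sl}>\beta_d$. If $\gamma$ is fixed and $p=q\to\infty$, then $E_*/E_0\to\sqrt{\max(\gamma,1-\gamma)}$.
\end{corollary}

So the bipartite ground state cannot be approached by solving boundedly many slices, and when $\beta_{sl}\le\beta_d$ solving them gains nothing over gradient methods. This second regime is large. For $\gamma=1/2$ and $p=q$, the condition $\beta_{sl}>\beta_d$ reads
\[
\beta_c(p)^2>\frac{(2p-1)^{2p-1}}{p\,(2p-2)^{2p-2}},
\]
and numerically the two sides cross between $p=43$ and $p=44$.

The formula has a physical interpretation, which the proofs do not use. In the picture of state following \cite{BFP,SCKLZ}, $\beta_d$ is the dynamical transition, and $-\cE(w)$ is the energy at the bottom of the states that are in equilibrium at inverse temperature $\beta(w)$. Below $\beta_{sl}$ one marginal of the Gibbs measure is close to uniform, so one slice suffices to find such a state. Theorem \ref{thm:main} says that adaptive use of further slices finds nothing deeper.

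The closest earlier results are those of \cite{HS1,HS2}. Their obstruction requires the algorithm to be stable under perturbation of the disorder, and by Corollary \ref{cor:main} its conclusion can fail for slice algorithms. Our obstruction instead limits the information available, as in the matrix-vector query bounds of \cite{SER} for eigenvalue problems. In fact we prove part (a) for algorithms that may multiply the $N_1^p\times N_2^q$ matrix of couplings, on either side, by $K$ arbitrary vectors. Exact alternating optimization has been studied for bilinear regression \cite{OT}, where the subproblems are convex, and for games with independent payoffs (see \cite{KLZ}). We know of no earlier sharp result for slice queries in a spin glass.

The proof of part (a) has two steps. First, Gaussian conditioning as in \cite{Bol} replaces the answers by independent unipartite Hamiltonians. We follow the conditional mean of the output as these are revealed, and bound the gain in each round by the ground state of a unipartite model on a band. For this we use a form of Subag's uniform concentration \cite{SubLand}, which was applied to algorithms in \cite{HS1}. In place of a stability assumption we make a change of measure of subexponential cost, a variant of the pinning and linear tilting arguments of \cite{Mon,Eld}. The result is a control problem similar to the variational problem of \cite{HS1}, but with macroscopic steps. Second, we solve this problem by constructing a potential which pays for every step. For part (b) we start the orthogonal increment method of \cite{SubFollow,HS2} from the ground state of a slice.

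We note that $K$ does not grow with $N$ in our results, and that our analysis of the potential requires $p,q\ge3$. Also, while part (a) applies to alternating minimization, we do not show that this particular algorithm attains $E_*$.

In Section \ref{sec:outline} we state the auxiliary results and deduce Theorem \ref{thm:main} and Corollary \ref{cor:main}. Section \ref{sec:potential} constructs the potential, Section \ref{sec:upper} proves the reduction to the control problem, and Section \ref{sec:lower} gives the algorithm. Appendix \ref{app} expresses $\Sigma$ and $E_\infty$ in terms of $w$.

\subsection{Notation}

We pass to unit spheres and change sign, so that the aim is to \emph{maximize}
\[
h(\sigma,\tau)=-N^{-1}H_N(\sqrt{N_1}\sigma,\sqrt{N_2}\tau)=N^{-1/2}\ip{\sigma^{\otimes p}}{J\tau^{\otimes q}}.
\]
From now on $J$ denotes the $N_1^p\times N_2^q$ standard Gaussian matrix in this formula, which also defines $h$ off the spheres. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $r\in\R^2$ let $\xi(r)=r_1^pr_2^q$, $\xi_s(r)=p_s^{-1}\partial_s\xi(r)$ and $1+r=(1+r_1,1+r_2)$.

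Let $\alpha_s=X_s/(1+2X_s)$. Differentiating (\ref{eq:X}) gives $wX_s'=-2\alpha_s(1+X_s)=-X_s-\alpha_s$, and so
\begin{equation}\label{eq:derivs}
\cE'(w)=w\,(\log\beta)'(w)=1-p\alpha_1-q\alpha_2 .
\end{equation}
Each $\alpha_s$ decreases strictly from $1/2$ to $0$ as $w$ increases. Thus $w_\infty$ is the unique solution of $p\alpha_1+q\alpha_2=1$.

For $0\le a\le b$ and $0\le T^-\le T$ we define
\begin{multline}\label{eq:G}
G_s(a,b,T^-,T)=\inf_\phi\frac12\Big[(T-T^-)p_sa^{p_s-1}\phi(a)\\
+\int_a^b\Big(Tp_s(p_s-1)x^{p_s-2}\phi(x)+\frac{\gamma_s}{\phi(x)}\Big)dx\Big].
\end{multline}
The infimum is over \emph{admissible} $\phi$, meaning continuous, positive, concave and nonincreasing on $[a,b]$.

\section{Outline of the Proof of Theorem \ref{thm:main}}\label{sec:outline}

We begin with the control problem. A \emph{staircase} consists of four nondecreasing finite sequences $(r_i,t_i,S_i,T_i)_{i=0}^K$ in $[0,1]$, with $S_0=T_0=0$, such that
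\begin{equation}\label{eq:stair}
T_i\le r_{i-1}^p,\qquad S_i\le t_i^q\qquad(1\le i\le K).
\end{equation}
Its \emph{value} is
\[
\sum_{i=1}^K\big[G_2(t_{i-1},t_i,T_{i-1},T_i)+G_1(r_{i-1},r_i,S_{i-1},S_i)\big].
\]
Informally, $r_i$ and $t_i$ measure how much of $\hat\sigma$ and $\hat\tau$ is decided after $i$ rounds, and $S_i$ and $T_i$ measure how much of the relevant disorder each species has seen. Let $V$ be the supremum of the values of all staircases, of all lengths.

\begin{proposition}\label{prop:upper}
Let $p,q\ge3$. For each $K$ and $\epsilon>0$ there is $c>0$ such that, for all large $N$, every $K$-slice algorithm satisfies $\P(h(\hat\sigma,\hat\tau)\ge V+\epsilon)\le e^{-cN}$.
\end{proposition}

To bound $V$ we use a potential on the set
\[
\cD=\{(r_1,r_2;y_1,y_2):\ r\in[0,1]^2,\ 0\le y_s\le\xi_s(r)\text{ for }s=1,2\}.
\]

\begin{lemma}\label{lem:potential}
Let $p,q\ge3$ and $w>w_*$. There is a function $F:\cD\to[0,\cE(w)]$ with the following property. If $0\le a\le b\le1$, $0\le T^-\le T\le r^p$ and $(r,a;y,T^-a^{q-1})\in\cD$, then
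\begin{equation}\label{eq:step}
G_2(a,b,T^-,T)\le F(r,b;y,Tb^{q-1})-F(r,a;y,T^-a^{q-1}).
\end{equation}
The same function satisfies the corresponding inequality with the species exchanged.
\end{lemma}

The matching algorithms are provided by the next result.

\begin{proposition}\label{prop:lower}
Let $p,q\ge3$ and $\epsilon>0$. There is $c>0$ such that, for large $N$, the following hold with probability at least $1-e^{-cN}$.
\begin{enumerate}
\item[(i)] A bounded number of gradient evaluations yields a pair of unit vectors with $h\ge\cE(w_\infty)-\epsilon$.
\item[(ii)] If $\beta_{sl}>\beta_d$, then the global maximizer of one slice and a bounded number of gradient evaluations yield a pair of unit vectors with $h\ge\cE(w_*)-\epsilon$.
\end{enumerate}
\end{proposition}

Finally, for the corollary we need the complexity in our parametrization. Let $\rho_s=1/(1+X_s)$.

\begin{lemma}\label{lem:Sigma}
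We have $E_\infty=\cE(w_\infty)$. The function $\Sigma$ is even and strictly decreasing on $[E_\infty,\infty)$, and for $w\ge w_\infty$,
\begin{equation}\label{eq:Sigma}
2\Sigma(\cE(w))=\gamma_1\ell(\rho_1)+\gamma_2\ell(\rho_2)-w^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (b) is Proposition \ref{prop:lower}. For part (a), fix $w>w_*$ and a staircase. By (\ref{eq:stair}), the points
\[
\Xi_i=(r_i,t_i;S_ir_i^{p-1},T_it_i^{q-1}),\qquad \Xi_i'=(r_{i-1},t_i;S_{i-1}r_{i-1}^{p-1},T_it_i^{q-1})
\]
lie in $\cD$. Lemma \ref{lem:potential} bounds the two terms of round $i$ by $F(\Xi_i')-F(\Xi_{i-1})$ and $F(\Xi_i)-F(\Xi_i')$. Hence the value is at most $F(\Xi_K)-F(\Xi_0)\le\cE(w)$. Letting $w\downarrow w_*$ gives $V\le E_*$, and Proposition \ref{prop:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The comparison with $E_\infty$ follows from (\ref{eq:derivs}) and Lemma \ref{lem:Sigma}. To see that $E_*<E_0$ we check that $\Sigma(E_*)>0$. Comparing power series gives $\ell(\rho)>\rho^2/(2-\rho)$, so by (\ref{eq:X}) we have $\gamma_s\ell(\rho_s)>w^2p_s\alpha_s$. Thus (\ref{eq:Sigma}) is positive at $w_\infty$. If $w_*>w_\infty$, suppose by symmetry that $\beta(w_*)^2=\gamma_2\beta_c(q)^2$. Then by (\ref{eq:betac}),
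\[
w_*^2=\gamma_2\beta_c(q)^2\rho_1^p\rho_2^q<\gamma_2\ell(\rho_2),
\]
and (\ref{eq:Sigma}) is again positive.

Now let $p=q\to\infty$. We have $\beta_c(p)^2\sim\log p$. Indeed, for the upper bound take $1-\rho=1/(p\log p)$ in (\ref{eq:betac}). For the lower bound fix $\eta>0$, use $\ell(\rho)\ge(1-\eta)\log p-1$ when $1-\rho\le p^{\eta-1}$, and use $\ell(\rho)\ge\rho^2/2$ otherwise. Since $pX_1+qX_2\le w^{-2}$, we also have
\[
w_\infty\le1,\qquad w\le\beta(w)\le we^{1/(2w^2)},\qquad w\le\cE(w)\le w+1/w .
\]
It follows that $E_*^2\sim w_*^2\sim\max(\gamma,1-\gamma)\log p$. Finally $E_0=\cE(w_0)$ for some $w_0>w_*$, and (\ref{eq:Sigma}) gives $w_0^2=\log p+2\log w_0+O(1)$. Hence $E_0^2\sim\log p$.
\end{proof}

\section{Proof of Lemma \ref{lem:potential}}\label{sec:potential}

The main case of (\ref{eq:step}) is $T^-=T$. We will bound the left side by an integral, write the right side as an integral of the same form, and compare the integrands using Lemmas \ref{lem:band} and \ref{lem:chord}.

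We start with the unipartite quantities. For $Z\ge1$ let
\[
\omega(Z)=\int_0^1\frac{1-v}{1+(Z-1)v}\,dv=\frac{Z\log Z-Z+1}{(Z-1)^2}.
\]
This function is convex, has negative derivative, and decreases from $1/2$ to $0$. For $k\ge2$ define $Z_k$ by $\omega(Z_k)=1/k$, so that $Z_2=1$. For $k\ge3$ let $\zeta_k=1/(Z_k-1)$.

\begin{lemma}\label{lem:Z}
The sequence $Z_k/(k-1)$ is strictly increasing. For $q\ge3$ we have $\zeta_q<1/(q-2)$, the infimum defining $\beta_c(q)$ is attained at $\rho=1/(1+\zeta_q)$, and
\begin{equation}\label{eq:zeta}
\frac{\zeta_q}{(1+\zeta_q)^{q-1}}=\frac1{q\beta_c(q)^2}.
\end{equation}
\end{lemma}

\begin{proof}
At $Z=Z_k$ we have
\[
\frac{k-1}{Z}=\frac{Z-1-\log Z}{Z\log Z-Z+1}.
\]
The numerator and denominator on the right vanish at $Z=1$, and the ratio of their derivatives, $(1-1/Z)/\log Z$, decreases strictly from $1$. Hence so does their ratio. This proves the first claim. In particular $Z_q>q-1$, that is, $\zeta_q<1/(q-2)$.

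The function $\ell(\rho)/\rho^q$ diverges at both ends of $(0,1)$. Its critical points satisfy $q\ell(\rho)=\rho^2/(1-\rho)$, which for $Z=1/(1-\rho)$ reads $\omega(Z)=1/q$. So the minimizer is $\rho=1-1/Z_q=1/(1+\zeta_q)$, and $q\beta_c(q)^2=\rho^{2-q}/(1-\rho)$, which is (\ref{eq:zeta}).
\end{proof}

Fix $T>0$. In terms of $\chi(x)=qTx^{q-2}\phi(x)^2/\gamma_2$, one half of the integrand in (\ref{eq:G}) for $s=2$ equals $\Lambda(x,\chi(x))$, where
\begin{equation}\label{eq:Lambda}
\Lambda(x,\chi)=\tfrac12\sqrt{\gamma_2qTx^{q-2}}\,\big((q-1)\chi^{1/2}+\chi^{-1/2}\big).
\end{equation}
Note that $\Lambda$ is decreasing in $\chi$ on $(0,1/(q-1)]$.

\begin{lemma}\label{lem:band}
Let $q\ge3$ and $T>0$. For $0\le a<b$ there is an affine admissible function $\phi_{a,b}$ on $[a,b]$, with coefficients depending continuously on $(a,b)$, whose associated function $\chi_{a,b}$ satisfies:
\begin{enumerate}
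\item[(i)] $\chi_{a,b}(a)<1/(q-1)$ and $\chi_{a,b}(b)<1/(q-1)$;
\item[(ii)] $1/\chi_{a,b}(b)\le(1-\theta)Z_q+\theta(q-1)$, where $\theta=(a/b)^{q-2}$;
\item[(iii)] $\int_a^b\Lambda(x,\chi_{a,b}(x))\,dx=\int_a^b\Lambda(x,\chi_{a,x}(x))\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=b-a$, $u=a/b$ and $\nu(x)=T(x^q-a^q-qa^{q-1}(x-a))$. Expanding around $a$ gives
\[
\frac{\nu(b)}{\Delta\nu'(b)}=\sum_{k=2}^q\frac{\pi_k}{k},\qquad
\pi_k=\binom{q-1}{k-1}\frac{u^{q-k}(1-u)^{k-1}}{1-u^{q-1}},
\]
and the $\pi_k$ sum to one. Define $Z\in[1,Z_q]$ by $\omega(Z)=\sum_k\pi_k/k$, and let
\[
\phi(x)=\phi_{a,b}(x)=\sqrt{\frac{\gamma_2\Delta}{Z\nu'(b)}}\,\Big(1+(Z-1)\frac{b-x}{\Delta}\Big).
\]
Direct integration gives
\[
\int_a^b\frac{\gamma_2}{\phi^2}\,dx=\nu'(b),\qquad\int_a^b\frac{\gamma_2(b-x)}{\phi^2}\,dx=\Delta\nu'(b)\omega(Z)=\nu(b).
\]
Therefore the function
\[
g=\nu''-\gamma_2\phi^{-2}=\gamma_2\phi^{-2}\big((q-1)\chi_{a,b}-1\big)
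\]
is orthogonal in $L^2[a,b]$ to every affine function.

Since $\chi_{a,b}$ is strictly log-concave, $\{g\ge0\}$ is an interval and $g$ has at most two zeros. If this interval contained $a$ or $b$, then for some $c\in[a,b]$ the function $(x-c)g(x)$ would have constant sign. This contradicts orthogonality, and proves (i).

By convexity, $\omega(\sum_k\pi_kZ_k)\le\sum_k\pi_k/k=\omega(Z)$, so $Z\le\sum_k\pi_kZ_k$. Hence
\[
\frac1{\chi_{a,b}(b)}=Z\,\frac{1-u^{q-1}}{1-u}\le(q-1)\sum_{k=2}^q\binom{q-2}{k-2}u^{q-k}(1-u)^{k-2}\frac{Z_k}{k-1}.
\]
The binomial weights sum to one, and the weight of $k=2$ is $\theta$. Bounding the other terms by Lemma \ref{lem:Z} proves (ii).

Finally, the left side of (iii) is $I(b)=\frac12\int_a^b(\nu''\phi+\gamma_2/\phi)\,dx$. The coefficients of $\phi$ are smooth in $b>a$. When we differentiate $I$, the term $\frac12\int g\,\partial_b\phi$ vanishes because $\partial_b\phi$ is affine. Thus $I'(b)=\Lambda(b,\chi_{a,b}(b))$. Since $\int g\phi=0$, we also have $I(b)=\int\nu''\phi\le\sqrt{\gamma_2Z_q\Delta\nu'(b)}$, which tends to zero as $b\downarrow a$. This proves (iii).
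\end{proof}

We now construct the potential. Fix any $w>w_\infty$, and write $X=(X_1(w),X_2(w))$ and $A_s=\gamma_s/(p_s\beta(w)^2)$. For $\kappa\in[0,1]^2$ consider the map
\begin{equation}\label{eq:Phi}
\Phi^\kappa_s(Y)=\kappa_sA_s\,\xi_s(1+Y),\qquad s=1,2.
\end{equation}
By (\ref{eq:X}), $X$ is a fixed point of $\Phi^{(1,1)}$. With $v_s=\alpha_s(1+X_s)$, the inequality $p\alpha_1+q\alpha_2<1$ gives
\[
\sum_{j=1}^2\partial_j\Phi_s^{(1,1)}(X)\,v_j=X_s(p\alpha_1+q\alpha_2-\alpha_s)<X_s(1-\alpha_s)=v_s .
\]
The polynomials (\ref{eq:Phi}) have nonnegative coefficients. Hence every $\Phi^\kappa$ maps the box $[0,X_1]\times[0,X_2]$ to itself and is a contraction there for the norm $\max_s|Y_s|/v_s$. Its fixed point $Y(\kappa)$ in the box is smooth and nondecreasing in $\kappa$, and $Y(1,1)=X$. Since $q\alpha_2<1$,
\begin{equation}\label{eq:sub}
Y_2(\kappa)\le X_2<\frac1{q-2}.
\end{equation}
We will also use that $x/(1+x)^{q-1}$ is strictly increasing on $[0,1/(q-2)]$.

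Let $W(\kappa)=\beta(w)\,\xi(1+Y(\kappa))^{-1/2}$ and $f(\kappa)=W(1+pY_1+qY_2)$. The fixed point equations become
\begin{equation}\label{eq:W}
p_sW^2Y_s(1+Y_s)=\gamma_s\kappa_s .
\end{equation}
For $(r;y)\in\cD$ with $\xi(r)>0$ we define
\[
F(r;y)=\sqrt{\xi(r)}\,f(\kappa),\qquad\kappa_s=y_s/\xi_s(r).
\]
We set $F=0$ when $\xi(r)=0$. As $f$ is bounded, $F$ is continuous.

Using the logarithmic derivative of (\ref{eq:W}), and $dW=-\frac W2\sum_sp_s\,dY_s/(1+Y_s)$, we find
\[
\sum_s\frac{p_sWY_s}{2}\frac{d\kappa_s}{\kappa_s}=\sum_sp_sY_s\,dW+\frac W2\sum_sp_s\frac{1+2Y_s}{1+Y_s}\,dY_s=df .
\]
Thus $\kappa_s\partial_sf=p_sWY_s/2$, and $\partial_sf=\gamma_s/(2W(1+Y_s))>0$. In particular $0\le F\le f(1,1)=\cE(w)$. The chain rule now gives, where $\xi(r)>0$,
\begin{equation}\label{eq:gradF}
\partial_{r_s}F=\frac{\gamma_s}{2\psi_s},\qquad\partial_{y_s}F=\frac{p_s\psi_s}{2},\qquad
\psi_s=\frac{\gamma_sr_s}{p_s\sqrt{\xi(r)}\,W(1+Y_s)}.
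\end{equation}
The hypothesis $w>w_*$ enters only through the next lemma.

\begin{lemma}\label{lem:chord}
Let $p,q\ge3$ and $w>w_*$. If $\kappa_1\le\theta\le1$ and $\kappa_2>0$, then
\[
1+\frac1{Y_2(\kappa)}\ge(1-\theta)Z_q+\theta(q-1).
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $\kappa=(\theta,1)$. Write $u_\theta=1+Y_1(\theta,1)$ and $y_\theta=Y_2(\theta,1)$, so that
\begin{equation}\label{eq:tree}
y_\theta=A_2u_\theta^p(1+y_\theta)^{q-1},\qquad u_0=1 .
\end{equation}
The case $\theta=1$ is (\ref{eq:sub}). Since $\beta(w)^2\ge\gamma_2\beta_c(q)^2$, we have $A_2\le1/(q\beta_c(q)^2)$. Comparing (\ref{eq:tree}) with (\ref{eq:zeta}) gives $y_0\le\zeta_q$, which is the case $\theta=0$.

It remains to show that $1/y_\theta\ge(1-\theta)/y_0+\theta/y_1$. This will follow if $(1/y_0-1/y_\theta)/\theta$ is nondecreasing on $(0,1]$. Dividing the two equations (\ref{eq:W}) gives
\[
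\theta=\frac{A_2}{A_1}\frac{u_\theta(u_\theta-1)}{y_\theta(1+y_\theta)}.
\]
By (\ref{eq:sub}), $y_\theta$ is the smallest nonnegative root of $y=z(1+y)^{q-1}$ with $z=A_2u_\theta^p$. Iterating this equation from $y=0$ shows that this root equals $\sum_{k\ge1}c_kz^k$, with coefficients $c_k\ge0$ depending only on $q$. Therefore
\[
\frac1\theta\Big(\frac1{y_0}-\frac1{y_\theta}\Big)=\frac{A_1(1+y_\theta)}{A_2y_0}\sum_{k\ge1}c_kA_2^k\,\frac{u_\theta^{pk}-1}{u_\theta(u_\theta-1)} .
\]
The last fraction is $u^{-1}+1+u+\dots+u^{pk-2}$ at $u=u_\theta$. This is nondecreasing in $u\ge1$ because $pk\ge3$. Since $u_\theta$ and $y_\theta$ are nondecreasing in $\theta$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
The construction of $F$ is symmetric in the species, so it suffices to prove (\ref{eq:step}). If $a=b$ or $T=0$, then $G_2=0$ and (\ref{eq:step}) follows from the signs in (\ref{eq:gradF}). Assume that $a<b$ and $T>0$, and let $\bar F(x)=F(r,x;y,Tx^{q-1})$.

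We first show that for every $c\in[a,b)$,
\begin{equation}\label{eq:jump}
\int_c^b\Lambda(x,\chi_{c,b}(x))\,dx\le\bar F(b)-\bar F(c).
\end{equation}
For $x\in(c,b]$, the point $(r,x;y,Tx^{q-1})$ has $\kappa_2=T/r^p\in(0,1]$. Since $y\le r^{p-1}a^q$, it also has $\kappa_1\le(a/x)^q\le(c/x)^{q-2}$. By (\ref{eq:gradF}) and (\ref{eq:W}),
\[
\bar F'(x)=\Lambda(x,\chi^F),\qquad\chi^F=\frac{qTx^{q-2}\psi_2^2}{\gamma_2}=\frac{Y_2}{1+Y_2}.
\]
Lemmas \ref{lem:band} and \ref{lem:chord}, with $\theta=(c/x)^{q-2}$, give $\chi^F\le\chi_{c,x}(x)<1/(q-1)$. Hence $\bar F'(x)\ge\Lambda(x,\chi_{c,x}(x))$, and (\ref{eq:jump}) follows from Lemma \ref{lem:band}(iii).

If $(T-T^-)a=0$, we use $\phi_{a,b}$ in (\ref{eq:G}) and conclude by (\ref{eq:jump}) with $c=a$. Otherwise, define for $c\in(a,b]$
\[
L(c)=\frac{Tc^{q-1}-T^-a^{q-1}}{c-a},\qquad k(c)=\sqrt{\frac{\gamma_2}{qL(c)}},\qquad\bar k(c)=\sqrt{\frac{\gamma_2}{q(q-1)Tc^{q-2}}}.
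\]
Lemma \ref{lem:band}(i) says that $\phi_{c,b}(c)<\bar k(c)$ for $c<b$. If $k(b)\le\bar k(b)$, we take $c=b$. If not, then $k(c)>\phi_{c,b}(c)$ for $c$ near $b$, whereas $k(c)\to0<\phi_{a,b}(a)$ as $c\downarrow a$. In this case we take $c\in(a,b)$ with $k(c)=\phi_{c,b}(c)$. In both cases $k(c)\le\bar k(c)$, that is,
\begin{equation}\label{eq:slope}
L(c)\ge(q-1)Tc^{q-2}.
\end{equation}

Let $\phi$ equal $k(c)$ on $[a,c]$ and $\phi_{c,b}$ on $(c,b]$. This function is admissible. By (\ref{eq:jump}), the interval $[c,b]$ contributes at most $\bar F(b)-\bar F(c)$ to (\ref{eq:G}). The boundary term and the interval $[a,c]$ together contribute $(c-a)\sqrt{\gamma_2qL(c)}$.

Consider the straight segment from $(a,T^-a^{q-1})$ to $(c,Tc^{q-1})$ in the variables $(r_2,y_2)$. By (\ref{eq:slope}) it lies below the tangent at $c$ to the convex curve $y_2=Tr_2^{q-1}$, so it stays in $\cD$. By (\ref{eq:gradF}), the derivative of $F$ along this segment with respect to $r_2$ is
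\[
\frac{\gamma_2}{2\psi_2}+\frac{q\psi_2L(c)}2\ge\sqrt{\gamma_2qL(c)}.
\]
Thus $(c-a)\sqrt{\gamma_2qL(c)}\le\bar F(c)-F(r,a;y,T^-a^{q-1})$. Adding the two bounds proves (\ref{eq:step}).
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

By fixing the seed we may assume that the algorithm is deterministic. In this section we write $(\sigma,\tau)$ for its output. Each slice is determined by a vector of the form $J^{t}u$ or $Jv$, and we give the algorithm this vector. After orthogonalizing the queries, inserting unused ones and increasing $K$, we may assume the following. There are $K$ rounds, and round $i$ asks first for $J^tu_i$ and then for $Jv_i$. The families $(u_i)$ and $(v_i)$ are orthonormal. The output does not depend on the answers in the last round.

For a tensor $g$ of order $k$, let $g(x)=N^{-1/2}\ip{g}{x^{\otimes k}}$. We define
\[
B_i=\ip{u_i}{\sigma^{\otimes p}},\qquad B_i'=\ip{v_i}{\tau^{\otimes q}},
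\]
so that $\sum_iB_i^2\le1$ and $\sum_i(B_i')^2\le1$.

\begin{lemma}\label{lem:decouple}
On an enlarged probability space there are independent standard Gaussian tensors $g_1,g_1',\dots,g_K,g_K'$, with $g_i\in(\R^{N_2})^{\otimes q}$ and $g_i'\in(\R^{N_1})^{\otimes p}$, such that the first $j$ answers are functions of the first $j$ tensors. Moreover
\begin{equation}\label{eq:decouple}
h(\sigma,\tau)=\sum_{i=1}^K\big(B_ig_i(\tau)+B_i'g_i'(\sigma)\big)+R,
\end{equation}
where $\P(|R|>\epsilon)\le e^{-c(K,\epsilon)N}$ for each $\epsilon>0$ and large $N$, uniformly over algorithms.
\end{lemma}

\begin{proof}
Let $P_i$ and $P_i'$ be the projections onto the spans of $u_1,\dots,u_i$ and of $v_1,\dots,v_i$. With fresh standard Gaussian tensors $z_i,z_i'$, set
\[
g_i=(I-P_{i-1}')J^tu_i+P_{i-1}'z_i,\qquad g_i'=(I-P_i)Jv_i+P_iz_i'.
\]
By induction, given the past, $(I-P)J(I-P')$ is standard Gaussian on its subspace, where $P,P'$ are the current projections. So each new tensor is standard Gaussian and independent of the past. The vectors $P_{i-1}'J^tu_i$ and $P_iJv_i$ are known from earlier answers, so the tensors determine the answers. Next,
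\[
J=\sum_iu_ig_i^t(I-P_{i-1}')+\sum_i(I-P_i)g_i'v_i^t+(I-P_K)J(I-P_K').
\]
This gives (\ref{eq:decouple}), with $\sqrt N|R|$ at most
\[
\sum_i\big(|P_{i-1}'g_i|+|P_ig_i'|\big)+\big|\ip{\sigma^{\otimes p}}{(I-P_K)J(I-P_K')\tau^{\otimes q}}\big| .
\]
Each of these $2K+1$ terms is stochastically dominated by the norm of a standard Gaussian vector in $\R^K$.
\end{proof}

Let $\cF_j$ be generated by the first $j$ tensors, and let $\cF_{-1}=\cF_0$ be trivial. Then $u_i$ is $\cF_{2i-2}$-measurable and $v_i$ is $\cF_{2i-1}$-measurable. The next lemma takes the place of a stability assumption. We regard $x=(\sigma,\tau)$ as a vector in $\R^N$.

\begin{lemma}\label{lem:tilt}
For each probability measure $\Q_0$ on $\cF_{2K}$ and each $\delta>0$ there is a probability measure $\Q\le2^{18(2K+1)/\delta}\,\Q_0$ such that $\E_\Q\|\Cov_\Q(x|\cF_j)\|^2\le\delta$ for all $0\le j\le 2K$.
\end{lemma}

\begin{proof}
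Define
\[
\Psi_j(\Q)=\E_\Q\big|\E_\Q[x|\cF_j]\big|^2=\sup_m\E_\Q\big[2\ip xm-|m|^2\big],
\]
where $m$ ranges over bounded $\cF_j$-measurable vectors. Each $\Psi_j$ is convex and takes values in $[0,2]$.

Suppose that the required bound fails for $\Q$ and some $j$. Let $m$ and $C$ be the conditional mean and covariance of $x$ given $\cF_j$, and let $v$ be an $\cF_j$-measurable top unit eigenvector of $C$. Since $|x-m|<3$, the measures $\Q_\pm=(1\pm\frac13\ip{x-m}v)\Q$ are probability measures bounded by $2\Q$. They agree with $\Q$ on $\cF_j$, and their conditional means are $m\pm Cv/3$. Hence
\[
\tfrac12\big(\Psi_j(\Q_+)+\Psi_j(\Q_-)\big)=\Psi_j(\Q)+\tfrac19\E_\Q\|C\|^2 .
\]
By convexity of the other $\Psi_i$, replacing $\Q$ by one of $\Q_\pm$ increases $\sum_i\Psi_i$ by at least $\delta/9$. Starting from $\Q_0$, this can happen at most $18(2K+1)/\delta$ times.
\end{proof}

We now suppose that Proposition \ref{prop:upper} fails for some $K$ and $\epsilon$. Then along a sequence of $N$ there are algorithms with $\P(h(\sigma,\tau)\ge V+\epsilon)\ge e^{-o(N)}$.

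The injective norm of a standard Gaussian tensor of fixed order has mean $O(\sqrt N)$ and Gaussian concentration. So for a suitable $C_0$, outside an exponentially unlikely event, all $2K$ tensors have injective norm at most $C_0\sqrt N$. Partition $[-1,1]^{2K}$ into cubes of side $1/N$. By Lemma \ref{lem:decouple} and the pigeonhole principle, there is an event in $\cF_{2K}$ of probability $e^{-o(N)}$ on which the norm bounds hold, $(B,B')$ lies in one fixed cube, and the sum in (\ref{eq:decouple}) is at least $V+\epsilon/2$. Along a subsequence the cubes converge to a point $(b,b')$. Define
\[
f_i=\sum_{l\le i}b_lg_l(\cdot),\quad f_i'=\sum_{l\le i}b_l'g_l'(\cdot),\quad T_i=\sum_{l\le i}b_l^2,\quad S_i=\sum_{l\le i}(b_l')^2 .
\]

Let $\Q_0$ be $\P$ conditioned on this event, and apply Lemma \ref{lem:tilt} with $\delta=N^{-1/2}$. We obtain $\Q$, and numbers $L=L_N\to\infty$ with $L=o(N)$, such that
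\begin{equation}\label{eq:Q}
\Q\le e^L\P,\qquad\E_\Q\|\Cov_\Q(x|\cF_j)\|^2\le N^{-1/2},
\end{equation}
and
\begin{equation}\label{eq:high}
\liminf_N\E_\Q[f_K(\tau)+f_K'(\sigma)]\ge V+\epsilon/2 .
\end{equation}
Under $\Q$ the functions $g_i(\cdot)$, $g_i'(\cdot)$ and their gradients are bounded on the ball of radius $3$, uniformly in $N$. Events of exponentially small $\P$-probability have vanishing $\Q$-probability.

Consider the martingales
\[
\tau_i=\E_\Q[\tau|\cF_{2i-1}],\qquad\sigma_i=\E_\Q[\sigma|\cF_{2i}]\qquad(0\le i\le K),
\]
which end at $\tau_K=\tau$ and $\sigma_K=\sigma$. Let $t_i=|\tau_i|^2$ and $r_i=|\sigma_i|^2$. We write $U\approx U'$ if $\E_\Q|U-U'|\to0$.

\begin{lemma}\label{lem:limit}
We have $t_i-t_{i-1}\approx|\tau_i-\tau_{i-1}|^2$ and $r_i-r_{i-1}\approx|\sigma_i-\sigma_{i-1}|^2$. Every subsequential limit in law of $(r_i,t_i,S_i,T_i)_{i=0}^K$ under $\Q$ is almost surely a staircase.
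\end{lemma}

\begin{proof}
Given $\cF_{2i-3}$, the increment $\tau_i-\tau_{i-1}$ is centered and its covariance is dominated by that of $\tau$. So by (\ref{eq:Q}),
\begin{equation}\label{eq:orth}
\ip{\tau_i-\tau_{i-1}}{v}\approx0\qquad\text{for every $\cF_{2i-3}$-measurable $v$ with $|v|\le1$}.
\end{equation}
Taking $v=\tau_{i-1}$ proves the first claim, and the second is similar. In particular the limiting sequences are nondecreasing.

The tensor $u=\sum_{l\le i}b_lu_l$ is $\cF_{2i-2}$-measurable and has $|u|^2=T_i$. Also $\ip u{\sigma^{\otimes p}}=T_i+o(1)$, uniformly on a set of full $\Q$-measure. Taking conditional expectations gives
\[
T_i-o(1)\le\sqrt{T_i}\,\big|\E_\Q[\sigma^{\otimes p}|\cF_{2i-2}]\big|=\sqrt{T_i}\;\E_\Q\big[\ip\sigma{\tilde\sigma}^p\big|\cF_{2i-2}\big]^{1/2},
\]
where $\tilde\sigma$ is a conditionally independent copy of $\sigma$. Let $C=\Cov_\Q(\sigma|\cF_{2i-2})$. Then $\ip\sigma{\tilde\sigma}$ has conditional mean $r_{i-1}$ and conditional variance $2\ip{\sigma_{i-1}}{C\sigma_{i-1}}+\mathrm{Tr}\,C^2\le3\|C\|$. Thus $T_i\le r_{i-1}^p$ in the limit. The same argument with $\sum_{l\le i}b_l'v_l$ and $\cF_{2i-1}$ gives $S_i\le t_i^q$.
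\end{proof}

To bound the gain in one round we use the zero temperature Crisanti--Sommers formula \cite{CS,JT}, in the form stated in Theorem 2.1 of \cite{HS3}. Let $\nu$ be a polynomial with nonnegative coefficients and $\nu(0)=0$. The expected maximum of the centered Gaussian field on the unit sphere of $\R^n$ with covariance $n^{-1}\nu(\ip xy)$ converges to
\begin{equation}\label{eq:CS}
\inf_\phi\frac12\Big[\nu'(0)\phi(0)+\int_0^1\Big(\nu''\phi+\frac1\phi\Big)dx\Big],
\end{equation}
where $\phi$ ranges over admissible functions on $[0,1]$.

\begin{lemma}\label{lem:round}
Fix $1\le i\le K$. The function $G(t,\Delta)=G_2(t,t+\Delta,T_{i-1},T_i)$ is continuous on $[0,1]\times[0,4]$, and
\[
\limsup_N\E_\Q\big[f_i(\tau_i)-f_{i-1}(\tau_{i-1})-G(t_{i-1},|\tau_i-\tau_{i-1}|^2)\big]\le0 .
\]
The corresponding statement holds for $f_i'$, $\sigma_i$ and $G_1$.
\end{lemma}

\begin{proof}
The two statements have the same proof, and we give the first.

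\emph{Step 1: a deterministic center.} For $m,d\in\R^{N_2}$ let
\[
\Gamma_m(d)=f_i(m+d)-f_i(m)-\ip{\nabla f_{i-1}(m)}d .
\]
Fix a unit vector $v$ and let $m=\sqrt t\,v$. Under $\P$, the field $\Gamma_m$ on $v^\perp$ is centered Gaussian with covariance $N^{-1}\nu(\ip d{d'})$, where
\[
\nu(z)=T_i\big((t+z)^q-t^q\big)-qT_{i-1}t^{q-1}z .
\]
Rescaling (\ref{eq:CS}) shows that its expected maximum over $|d|^2=\Delta$ converges to $G(t,\Delta)$. Explicitly, a function $\phi$ in (\ref{eq:CS}) corresponds to $\sqrt{\gamma_2}\,\Delta\,\phi((\cdot-t)/\Delta)$ in (\ref{eq:G}). By the bound on expected injective norms, these expected maxima are Lipschitz in $(\sqrt t,\sqrt\Delta)$, uniformly in $N$. So the convergence is uniform and $G$ is continuous. Let
\[
M_m=\max_{d\perp m,\,|d|\le2}\big[\Gamma_m(d)-G(|m|^2,|d|^2)\big].
\]
Using a finite grid for $|d|$, and Gaussian concentration at each grid point, we get
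\begin{equation}\label{eq:M}
\limsup_N\sup_{0<|m|\le1}\E M_m\le0 .
\end{equation}

\emph{Step 2: uniformity in the center.} Let $\eta=N^{-1/8}$. For $m\ne0$, let $\mathcal M_m$ be the set of laws $\mu$ of a pair $(g_i,d)$ such that $d\perp m$, $|d|\le2$, $\|\E_\mu dd^t\|\le\eta$, and the marginal of $g_i$ has density at most $e^{2L}$ with respect to the standard Gaussian measure. Define a function of $(g_l)_{l<i}$ by
\[
U_m=\sup_{\mu\in\mathcal M_m}\E_\mu\big[\Gamma_m(d)-G(|m|^2,|d|^2)\big].
\]
The function $M_m$ is $CN^{-1/2}$-Lipschitz in $g_i$. By Gaussian concentration and the entropy inequality, a density bounded by $e^{2L}$ raises its mean over $g_i$ by at most $C\sqrt{L/N}$. Hence $\E U_m\le\E M_m+C\sqrt{L/N}$.

Let $\Theta(d)$ be the sum of the terms of degree at least two in $d$ in the expansion of $(m+d)^{\otimes q}$. For each $\mu$, the expression defining $U_m$ is affine in $(g_l)_{l<i}$, with gradient $(N^{-1/2}b_l\E_\mu\Theta(d))_{l<i}$. If $d,d'$ are independent samples from $\mu$, then
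\[
|\E_\mu\Theta(d)|^2=\sum_{k=2}^q\binom qk|m|^{2(q-k)}\,\E\ip d{d'}^k\le C\,\E\ip d{d'}^2\le4C\eta .
\]
So $U_m$ is $C\sqrt{\eta/N}$-Lipschitz. Fix $\delta>0$, and a $\delta$-net $\mathcal N$ of the unit ball consisting of at most $(C/\delta)^N$ nonzero points of the ball. By (\ref{eq:M}), for large $N$,
\begin{equation}\label{eq:net}
\P\Big(\max_{m\in\mathcal N}U_m>2\delta\Big)\le(C/\delta)^Ne^{-\delta^2N/(C\eta)}\le e^{-N}.
\end{equation}

\emph{Step 3: the martingale increment.} Let $\cA=\cF_{2i-3}$. The tensors $(g_l)_{l<i}$ are $\cA$-measurable, and under $\P$ the tensor $g_i$ is independent of $\cA$. Let $m\in\mathcal N$ be an $\cA$-measurable point within $\delta$ of $\tau_{i-1}$, and let $d$ be the projection of $\tau_i-\tau_{i-1}$ onto $m^\perp$. By (\ref{eq:orth}), $|\tau_i-\tau_{i-1}-d|\approx0$. Therefore, up to an error of at most $C\delta+o(1)$ in $L^1(\Q)$, the difference $f_i(\tau_i)-f_{i-1}(\tau_{i-1})$ equals
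\[
f_i(m+d)-f_{i-1}(m)=\Gamma_m(d)+\ip{\nabla f_{i-1}(m)}d+b_ig_i(m).
\]
The second term on the right has $\Q$-mean zero. Under $\P$, the third term is conditionally centered Gaussian with variance at most $1/N$. It is bounded under $\Q$, so (\ref{eq:Q}) gives $b_ig_i(m)\approx0$.

For the first term, let $D=\E_\P[d\Q/d\P\,|\,\cA]$. Under $\Q$, the conditional density of $g_i$ given $\cA$ with respect to the Gaussian measure is at most $e^L/D$, and $\Q(D<e^{-L})\le e^{-L}$. Also $\|\E_\Q[dd^t|\cA]\|\le\eta$ with $\Q$-probability tending to one, by (\ref{eq:Q}). So with $\Q$-probability tending to one, the conditional law of $(g_i,d)$ given $\cA$ lies in $\mathcal M_m$ and, by (\ref{eq:net}), $U_m\le2\delta$. Since the integrand is bounded,
\[
\E_\Q\big[\Gamma_m(d)-G(|m|^2,|d|^2)\big]\le2\delta+o(1).
\]
We let $N\to\infty$ and then $\delta\to0$, using the uniform continuity of $G$.
\end{proof}

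\begin{proof}[Proof of Proposition \ref{prop:upper}]
Pass to a subsequence along which $(r_i,t_i)_{i=0}^K$ converges in law under $\Q$. Sum Lemma \ref{lem:round} over $i$ and over both species. Since $f_0=f_0'=0$, the differences telescope to $f_K(\tau)+f_K'(\sigma)$. By Lemma \ref{lem:limit}, $\limsup_N\E_\Q[f_K(\tau)+f_K'(\sigma)]$ is therefore at most the expected value of a random staircase, and so at most $V$. This contradicts (\ref{eq:high}).
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

Both algorithms use the following scheme. Its inputs are unit vectors $\sigma^0,\tau^0$ and a coordinatewise nondecreasing sequence $r^0,\dots,r^k\in(0,1]^2$. Start from $x^0=(\sqrt{r_1^0}\,\sigma^0,\sqrt{r_2^0}\,\tau^0)$. Given $x^0,\dots,x^i$, let $V_s^i\subset\R^{N_s}$ be the span of $x_s^0,\dots,x_s^i$. Let $n_s^i$ be the projection of $\nabla_sh(x^i)$ onto $(V_s^i)^\perp$, where $\nabla_s$ is the Euclidean gradient in species $s$, and set
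\[
x_s^{i+1}=x_s^i+\sqrt{r_s^{i+1}-r_s^i}\;n_s^i/|n_s^i|,
\]
with the convention $0/0=0$. If $h(x^k)>0$, normalizing the two components of $x^k$ can only increase $h$. So it suffices to bound $h(x^k)$ from below.

Let $\P_e$ be the law of $J$ conditioned on $h(\sigma^0,\tau^0)=e$ and on $\tau^0$ being a critical point of $h(\sigma^0,\cdot)$ on the sphere. Put $y_s^i=\xi_s(r^i)$ for $i\ge0$. When working under $\P_e$ we set $y^{-1}=(0,y_2^0)$. When working under $\P$ we set $y^{-1}=(0,0)$ and $e=0$.

\begin{lemma}\label{lem:scheme}
Let $\sigma^0,\tau^0$ be deterministic. Suppose, for $s=1,2$ and $0\le i<k$, that $r_s^{i+1}>r_s^i$ if and only if $y_s^i>y_s^{i-1}$. For each $\epsilon>0$ there is $c>0$ such that for large $N$, under $\P$ or $\P_e$ respectively and uniformly in $e$, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:scheme}
h(x^k)\ge e\sqrt{\xi(r^0)}+\sum_{i=0}^{k-1}\sum_{s=1}^2\sqrt{\gamma_sp_s(r_s^{i+1}-r_s^i)(y_s^i-y_s^{i-1})}-\epsilon .
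\end{equation}
\end{lemma}

\begin{proof}
Write $[x]=x_1^{\otimes p}\otimes x_2^{\otimes q}$, so that $h(x)=N^{-1/2}\ip J{[x]}$. Let $D_s(x,v)$ be the derivative of $[x]$ in species $s$ in the direction $v$. Let $\cT_i$ be the span of the product tensors in which at most one factor lies outside the corresponding space $V_s^i$. Let $\cT_{-1}$ be the span of the tensors whose inner products with $J$ are conditioned on, so that $\cT_{-1}=0$ under $\P$. These spaces increase with $i$.

At step $i$ we reveal the projection of $J$ onto $\cT_i$. This determines $\nabla h(x^i)$, and hence $x^{i+1}$ and $\cT_{i+1}$. By induction, the unrevealed part of $J$ is always conditionally standard Gaussian.

We claim that, given the past, $n_s^i$ is a centered isotropic Gaussian vector in $(V_s^i)^\perp$ with variance $p_s(y_s^i-y_s^{i-1})/N$ per coordinate. For $i=0$ and $v\perp V_s^0$, the tensor $D_s(x^0,v)$ has squared norm $p_sy_s^0|v|^2$. It is orthogonal to $\cT_{-1}$, except when $s=2$ under $\P_e$, in which case $n_2^0=0$. This gives the claim for $i=0$.

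Suppose that the claim holds before step $i$. By the hypothesis of the lemma, almost surely $|x_s^i|^2=r_s^i$ and $\nabla_sh(x^{i-1})\in V_s^i$. For $v\perp V_s^i$, the projection of $D_s(x^i,v)$ onto $\cT_{i-1}$ is $D_s(x^{i-1},v)$. Its inner product with $J$ is $\sqrt N\ip{\nabla_sh(x^{i-1})}v=0$. The remainder has squared norm $p_s(y_s^i-y_s^{i-1})|v|^2$, which proves the claim.

It follows that $|n_s^i|^2$ concentrates exponentially around $\gamma_sp_s(y_s^i-y_s^{i-1})$. The projection of $[x^{i+1}]$ onto $\cT_i$ is $[x^i]+\sum_sD_s(x^i,x_s^{i+1}-x_s^i)$. Therefore
\[
h(x^{i+1})=h(x^i)+\sum_s\sqrt{r_s^{i+1}-r_s^i}\,|n_s^i|+R_i,
\]
where $R_i$ is conditionally centered Gaussian with variance at most $1/N$. Finally, $h(x^0)$ equals $e\sqrt{\xi(r^0)}$ under $\P_e$, and is centered Gaussian with variance at most $1/N$ under $\P$. Summing over $i$ gives (\ref{eq:scheme}).
\end{proof}

We next transfer the conclusion under $\P_e$ to the ground state of a slice. Let
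\[
e_q=\sqrt{\gamma_2}\,\beta_c(q)(1+\zeta_q)^{-q/2}(1+q\zeta_q).
\]

\begin{lemma}\label{lem:plant}
Let $\sigma^0$ be deterministic, and let $\tau^0$ be a global maximizer of $h(\sigma^0,\cdot)$. Suppose that $(r^i)$ satisfies the hypothesis of Lemma \ref{lem:scheme} with $y^{-1}=(0,y_2^0)$. Then for each $\epsilon>0$, the bound (\ref{eq:scheme}) holds with this $y^{-1}$ and $e=e_q$, outside an event of exponentially small $\P$-probability.
\end{lemma}

\begin{proof}
The slice is $\sqrt{N_2/N}$ times the energy per spin of a pure $q$-spin model in dimension $N_2$. Let $\Sigma_q$ be the annealed complexity of that model \cite{ABC}. Its maximal energy per spin converges to the largest zero of $\Sigma_q$ \cite{ABC,SubSecond}, which equals $e_q/\sqrt{\gamma_2}$ by Appendix \ref{app}. By Gaussian concentration, for each $\eta>0$ the maximum of the slice lies in $I=[e_q-\eta,e_q+\eta]$ outside an exponentially unlikely event.

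Call a critical point $\tau$ of the slice \emph{bad} if the scheme started from $(\sigma^0,\tau)$ violates (\ref{eq:scheme}) with $e=h(\sigma^0,\tau)$. We count the bad points with value in $I$ by the Kac--Rice formula. Compared with the count of all critical points, the factor $\E_e|\det M|$, where $M$ is the spherical Hessian of the slice, is replaced by
\[
\E_e\big[|\det M|\,\mathbf 1_{\rm bad}\big]\le\E_e\big[|\det M|^2\big]^{1/2}e^{-cN/2}.
\]
Here $c$ is given by Lemma \ref{lem:scheme} and does not depend on $\eta$.

Under $\P_e$, $M$ is a multiple of $M_n-uI$, where $M_n$ is a GOE matrix of size $n=N_2-1$ and $u$ is proportional to $e$. For $j=1,2$, the quantity $(jn)^{-1}\log\E|\det(M_n-uI)|^j$ converges, locally uniformly in $u$, to the logarithmic potential of the semicircle law. (For $j=1$ see \cite{ABC}. The upper bound for $j=2$ follows by regularizing the logarithm and using Gaussian concentration, as in Section 4 of \cite{Kiv}.) So the expected number of bad points with value in $I$ is at most
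\[
\exp\Big(N_2\sup_{e\in I}\Sigma_q(e/\sqrt{\gamma_2})-cN/2+o(N)\Big).
\]
This is exponentially small when $\eta$ is small. Taking also $\eta\le\epsilon$ proves the lemma with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For (i) we use the schedule of Theorem 4 of \cite{HS1}. Take $w=w_\infty$, deterministic $\sigma^0,\tau^0$, and $r_s^i=u_i^{\alpha_s}$ with $u_i=(i+1)/(k+1)$. Since $p\alpha_1+q\alpha_2=1$, we have $y_s^i=u_i^{1-\alpha_s}$. By the Cauchy--Schwarz inequality on each interval $[u_i,u_{i+1}]$, and since $y_s^i-y_s^{i-1}\ge y_s^{i+1}-y_s^i$ by concavity, the double sum in (\ref{eq:scheme}) is at least
\[
\sum_s\sqrt{\gamma_sp_s\alpha_s(1-\alpha_s)}\int_{u_0}^1\frac{du}{\sqrt u}.
\]
By (\ref{eq:X}), $2\sqrt{\gamma_sp_s\alpha_s(1-\alpha_s)}=wp_s(X_s+\alpha_s)$. So this lower bound tends to $\cE(w_\infty)$ as $k\to\infty$, and Lemma \ref{lem:scheme} proves (i).

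For (ii), assume by symmetry that $\beta_{sl}=\sqrt{\gamma_2}\beta_c(q)$. Take $w=w_*>w_\infty$ in (\ref{eq:Phi}), so that $A_2=1/(q\beta_c(q)^2)$. By (\ref{eq:zeta}) and (\ref{eq:sub}), $Y(0,1)=(0,\zeta_q)$. Define
\[
U^0=(0,\zeta_q),\qquad U^{i+1}=\Phi^{(1,1)}(U^i),\qquad r_s^i=\frac{1+U_s^i}{1+X_s}.
\]
We have $U_1^1>0$ and $U_2^1=\zeta_q$. Since $\Phi^{(1,1)}$ is a monotone contraction, $U^i$ increases to $X$. Moreover
\[
y_s^i=\frac{\xi_s(1+U^i)}{\xi_s(1+X)}=\frac{U_s^{i+1}}{X_s},
\]
and the last expression is also correct for $y^{-1}=(0,y_2^0)$. Thus both increments in (\ref{eq:scheme}) are positive multiples of $U_s^{i+1}-U_s^i$, and Lemma \ref{lem:plant} applies. By (\ref{eq:X}), the term of the sum indexed by $(i,s)$ equals $wp_s(U_s^{i+1}-U_s^i)$. Also $\sqrt{\xi(r^0)}=(1+\zeta_q)^{q/2}w/\beta(w)$, so that $e_q\sqrt{\xi(r^0)}=w(1+q\zeta_q)$. The right side of (\ref{eq:scheme}) is therefore
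\[
w(1+pU_1^k+qU_2^k)-\epsilon,
\]
which tends to $\cE(w_*)-\epsilon$ as $k\to\infty$. As $\epsilon$ is arbitrary, this proves (ii).
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:Sigma}}\label{app}

Theorem 4 and Corollary 1.11 of \cite{HS1} state that
\[
E_\infty=\sum_s\frac{\gamma_s\sqrt{Lp_s}}{\sqrt{p_s+L\gamma_s}},\qquad\text{where $L>0$ solves}\qquad\sum_s\frac{p_s}2\Big(1-\sqrt{\frac{p_s}{p_s+L\gamma_s}}\Big)=1 .
\]
Put $L=4/w^2$. By (\ref{eq:X}), $\sqrt{p_s/(p_s+L\gamma_s)}=1/(1+2X_s)$. So the equation for $L$ says that $w=w_\infty$, and then $E_\infty=w\sum_sp_s(X_s+\alpha_s)=\cE(w_\infty)$.

We now recall the form of $\Sigma$ given in \cite{Kiv}:
\[
2\Sigma(E)=1+\sum_s\gamma_s\log\frac{p_s}{\gamma_s}-E^2+2\int\log|E-x|\,\mu(dx).
\]
Here $\mu=\gamma_1\mu_1+\gamma_2\mu_2$ has compact support and bounded density. The Stieltjes transforms $m_s$ of the $\mu_s$ form the unique solution in the upper half plane of
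\begin{equation}\label{eq:dyson}
1+\Big(z+\gamma_1m_1+\gamma_2m_2-\frac{\gamma_s}{p_s}m_s\Big)m_s=0,\qquad s=1,2 .
\end{equation}
By uniqueness $\mu$ is symmetric, so $\Sigma$ is even.

For $z=\cE(w)$ with $w>w_\infty$, the numbers
\[
m_s=-\frac1{w(1+X_s)}=-\frac{p_swX_s}{\gamma_s}
\]
solve (\ref{eq:dyson}). For large $z$ the system has only one small solution, so there these numbers are the Stieltjes transforms. They are real-analytic in $z\in(E_\infty,\infty)$. By Stieltjes inversion, the transform of $\mu$ has no real-analytic continuation across the right edge of its support. Hence that edge is at most $E_\infty$, and the identification holds for all $w>w_\infty$. It follows that
\[
\Sigma'(\cE(w))=-\cE(w)-\gamma_1m_1-\gamma_2m_2=-w<0 .
\]
So the left side of (\ref{eq:Sigma}) has derivative $-2w\cE'(w)$. Since $\frac d{dw}\gamma_s\ell(\rho_s)=2wp_s\alpha_s$, the right side has the same derivative by (\ref{eq:derivs}). As $w\to\infty$ we have $\cE(w)^2=w^2+2+o(1)$, and both sides equal
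\[
\sum_s\gamma_s\log\frac{p_s}{\gamma_s}+2\log w-w^2-1+o(1).
\]
This proves (\ref{eq:Sigma}) for $w>w_\infty$, and by continuity at $w_\infty$. \qed

\medskip
The complexity $\Sigma_q$ used in Lemma \ref{lem:plant} is given by the same formulas with a single species of weight one, and the same computation applies. It shows that $\Sigma_q$ decreases strictly beyond its threshold. It also shows that if $qw^2X(1+X)=1$ and $X<1/(q-2)$, then
\[
2\Sigma_q\big(w(1+qX)\big)=\ell\big(1/(1+X)\big)-w^2 .
\]
At $X=\zeta_q$, Lemma \ref{lem:Z} gives $w^2=\beta_c(q)^2(1+\zeta_q)^{-q}=\ell(1/(1+\zeta_q))$. Hence the largest zero of $\Sigma_q$ is $\beta_c(q)(1+\zeta_q)^{-q/2}(1+q\zeta_q)$.

\end{document}
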